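# The Sharp Order $2^d$ for the Length of Self-Contracted Curves and of the Moving Point Projection Method with Nested Sets in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** The moving point projection method projects the current iterate onto a closed convex set containing the solutions of a monotone inclusion. We study how far the iterates can travel in $\mathbb R^d$ when these sets are nested. Let $\Lambda_d$ be the supremum, over all sequences of projections onto nested closed convex sets, of the ratio of length to displacement. We prove that $\Lambda_d/2^d$ converges to a finite positive limit. More generally, every self-contracted curve in $\mathbb R^d$ has length at most $C2^d$ times its diameter, with $C$ absolute, and this order is optimal. For continuous self-contracted curves we find the best constant in the mean width inequality of Manselli and Pucci in every dimension.

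The main step is a sharp inequality for convex cones, which shows that no self-dual cone has a smaller solid angle than the orthant. As an application, the inertial forward-backward algorithm with moving point projection onto nested sets travels at most $\Lambda_d$ times the initial distance to the solution set. This constant is optimal when the inertia is zero. It is also the exact worst-case constant for convex gradient flows and for greedy chasing of nested convex sets.

**MSC:** 47H05, 52A40, 52A55, 90C25

**Keywords:** Metric projection; inclusion problem; forward-backward algorithm; self-contracted curve; self-dual cone; mean width

## 1. Introduction

We work in $\mathbb R^d$ with its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The metric projection onto a nonempty closed convex set $C$ is written $P_C$. The letter $\gamma$ denotes the standard Gaussian measure, and $g$ is a random vector with law $\gamma$. For a cone $K$, the number $\gamma(K)$ is its normalized solid angle.

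Let $V$ be a maximally monotone operator on $\mathbb R^d$. Let $U:\mathbb R^d\to\mathbb R^d$ be $\alpha$-inverse strongly monotone, that is, $\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2$ with $\alpha>0$. We consider the problem

$$\text{find } z^*\in\mathbb R^d\ \text{ such that }\ 0\in(U+V)z^*. \tag{1.1}$$

The forward-backward method of Lions and Mercier [1] and Passty [2] iterates the mapping

$$\Gamma_r=(I+rV)^{-1}(I-rU),\qquad 0<r<2\alpha .$$

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, which projects a fixed point onto a decreasing sequence of closed convex sets containing the solutions. Khan, Suantai and Cholamjiak [4] combined it with inertial forward-backward steps.

Recently, Ungchittrakool, Plubtieng, Tansee and Thammasiri [5] proposed to project the current iterate instead. In an equivalent form, their algorithm is

$$\begin{cases}
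y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=\alpha_nx_n+(1-\alpha_n)\Gamma_{r_n}y_n,\\
H_n=\{z:\ \|z_n-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-z\|^2\},\\
x_{n+1}=P_{H_n}x_n .
\end{cases}\tag{1.2}$$

They proved weak convergence in Hilbert spaces, using the estimate $\sum\|x_{n+1}-x_n\|^2<\infty$, and examined the efficiency of the method numerically. We ask how efficient the moving point can be when the earlier half-spaces are retained, as they are in [3, 4]. The steps control the residuals, so we seek the best bound for $\sum\|x_{n+1}-x_n\|$.

A finite sequence $x=(x_0,\dots,x_N)$, with steps $\Delta_n=x_{n+1}-x_n$ and length $\ell(x)=\sum_n\|\Delta_n\|$, is called:

1. a *moving point sequence* if $\langle\Delta_n,x_m-x_{n+1}\rangle\ge0$ for all $n<m$;
2. *self-contracted* if $\|x_{n+1}-x_m\|\le\|x_n-x_m\|$ for all $n<m$.

Moving point sequences are exactly the sequences of successive projections onto nested closed convex sets. A curve, continuous or not, is self-contracted if every finite sequence of its points, taken in order, is self-contracted. Its length is the supremum of the lengths of these sequences. We write $\Lambda_d$ for the least constant such that

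$$\ell(x)\le\Lambda_d\|x_0-x_N\|\quad\text{for every moving point sequence in }\mathbb R^d. \tag{1.3}$$

In 1991, Manselli and Pucci [6] bounded the length of a steepest descent curve of a quasiconvex function by a multiple of the mean width of its convex hull. In the plane their bound is the perimeter, and it is sharp. In dimension $d$ their constant is $d^{O(d)}$. Self-contracted curves were named in [7], and bounds of this kind were extended to them in [8, 9]. Such bounds were later applied to gradient methods [10] and to the greedy algorithm for chasing nested convex bodies [11]. A constant of the same kind governs the ball-proximal method, for which Richtárik and Li [12] give a lower bound of order $\sqrt d$.

We also recall an informal announcement by S. Bubeck from 2026, which we quote from memory and whose proofs we have not seen. It described unpublished work with O. Angel, T. Merchán and F. Nazarov showing that the growth is exponential. It also reported an AI-assisted lower bound of about $2^d$, upper bounds of about $2.3^d$, and the expectation that $2$ is the true base. We therefore claim no priority for the base $2$ in the lower bound.

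In this paper we prove that the true order is $2^d$, without any polynomial factor. We follow the mean width method of [6] and add two ingredients. The first is a sharp inequality for solid angles (Theorem 3.1). The second is a dimension reduction that removes the loss in passing from mean width to diameter (Lemma 3.5). Theorem 3.3 contains the length estimates, and Theorem 3.9 applies them to (1.1).

## 2. Preliminaries

We first record the standard facts used below.

**Lemma 2.1** ([5, Lemma 2.7 and Remark 2.9]). *For $0<r<2\alpha$, the mapping $\Gamma_r$ is nonexpansive and its fixed point set is $(U+V)^{-1}(0)$. If $0<r\le s$, then $\|x-\Gamma_rx\|\le2\|x-\Gamma_sx\|$.*

For $T\subseteq\mathbb R^d$, put $T^*=\{y:\langle y,v\rangle\ge0\text{ for all }v\in T\}$ and $T^\circ=-T^*$. We call $T$ *acute* if $T\subseteq T^*$, and *self-dual* if $T=T^*$.

**Lemma 2.2** (Moreau; see [13]). *If $K$ is a nonempty closed convex cone, then $x=P_Kx+P_{K^\circ}x$, and $P_Kx=0$ for $x\in K^\circ$. The function $\|P_Kx\|^2$ is continuously differentiable, with gradient $2P_Kx$.*

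For a nonempty compact set $A$, define

$$w(A)=\sqrt{2\pi}\ \mathbb E\max_{x\in A}\langle g,x\rangle .$$

This is the first intrinsic volume of $\operatorname{conv}A$, a multiple of its mean width. It does not depend on the ambient dimension. In the plane, $2w(A)$ is the perimeter of $\operatorname{conv}A$. For a sequence or a curve, $w$ refers to its set of points.

**Lemma 2.3.** *The functional $w$ is monotone, translation invariant, additive under Minkowski sums and continuous in the Hausdorff metric. It does not increase under orthogonal projections. Its value on a segment is the length of the segment, and its value on an $m$-dimensional ball of radius $\rho$ is at most $\rho\sqrt{2\pi m}$.*

*Proof.* These properties follow from the definition, Jensen's inequality and the identity $\mathbb E\langle g,v\rangle_+=\|v\|/\sqrt{2\pi}$. ∎

**Lemma 2.4.**

1. *A sequence is self-contracted if and only if $2\langle\Delta_n,x_m-x_{n+1}\rangle+\|\Delta_n\|^2\ge0$ for all $n<m$. Its diameter is then at most $2\|x_0-x_N\|$.*
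2. *Subdividing the steps of a moving point sequence gives a moving point sequence. In particular, the polygon through its points is a self-contracted curve.*
3. *Let $C_1\supseteq\dots\supseteq C_N\ni z$ be closed convex sets and let $x_{n+1}=P_{C_{n+1}}x_n$. Then $(x_0,\dots,x_N,z)$ is a moving point sequence. Conversely, a moving point sequence satisfies $x_{n+1}=P_{D_{n+1}}x_n$, where $D_n=\operatorname{conv}\{x_n,\dots,x_N\}$.*

*Proof.* Part (1) follows by expanding the squares and by the triangle inequality. In (2), each inserted point is a convex combination of two consecutive points, so the defining inequalities persist. Part (3) is the variational characterization of the metric projection. ∎

## 3. Main results

We begin with the inequality for cones.

**Theorem 3.1.** *For every nonempty closed convex cone $K\subseteq\mathbb R^d$,*

$$\gamma(K)\,\gamma(K^*)\ \ge\ 2^{-d}\,\gamma(K\cap K^*). \tag{3.1}$$

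*Proof.* We construct a map of $\mathbb R^{2d}$ that multiplies volume by $2^{-d}$ and sends $\mathbb R^d\times(K\cap K^*)$ into $K^*\times K$ without changing norms on that set. For $d=1$ and $K=[0,\infty)$, it halves the polar angle in the upper half-plane.

For $(p,q)\in\mathbb R^d\times\mathbb R^d$ and $s\in\mathbb R$, write

$$p_s=p\cos s+q\sin s,\qquad q_s=q\cos s-p\sin s,$$

so that $\partial_sq_s=-p_s$. For $\pi/2\le t\le\pi$, consider the system

$$t\,p'=-2\int_0^t\cos s\ P_Kq_s\,ds,\qquad
t\,q'=q-2\int_0^t\sin s\ P_Kq_s\,ds. \tag{3.2}$$

Here the prime denotes $d/dt$, and $p_s,q_s$ are formed from the current point $(p(t),q(t))$. The vector field is continuous in $t$ and globally Lipschitz in $(p,q)$. Let $\Phi$ be the homeomorphism of $\mathbb R^{2d}$ obtained by solving (3.2) backward from $t=\pi$ to $t=\pi/2$.

*Step 1: volume.* For a smooth map $P$ and fixed $s$, the field $(\cos s\,P(q_s),\ \sin s\,P(q_s))$ has divergence

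$$(-\sin s\cos s+\sin s\cos s)\operatorname{tr}DP(q_s)=0 .$$

Hence, if $P_K$ is replaced by a mollification, the vector field of (3.2) has divergence $d/t$. By Liouville's formula, its backward flow multiplies Lebesgue measure by $2^{-d}$. The mollifications are $1$-Lipschitz and converge uniformly to $P_K$. By Gronwall's inequality, the flows and their inverses converge uniformly. Passing to the limit, first for continuous functions with compact support, we obtain

$$\int h\circ\Phi=2^d\int h\qquad\text{for every Borel function }h\ge0. \tag{3.3}$$

*Step 2: invariance.* Suppose that $q(\pi)\in K\cap K^*$, with $p(\pi)$ arbitrary. By (3.2),

$$\Big(\frac qt\Big)'=-\frac2{t^2}\int_0^t\sin s\ P_Kq_s\,ds\ \in\ -K .$$

Integrating backward shows that $q(t)\in K$ on $[\pi/2,\pi]$.

Next put $b(t)=q_t=q(t)\cos t-p(t)\sin t$. Differentiation gives

$$t\,b'=q\cos t-t\,p_t+2\int_0^t\sin(t-s)\,P_Kq_s\,ds .$$

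An elementary integration gives $2\int_0^t\sin(t-s)\,q_s\,ds=t\,p_t-p\sin t$. Substituting $P_Kq_s=q_s-P_{K^\circ}q_s$, we find

$$t\,b'=b-2\int_0^t\sin(t-s)\,P_{K^\circ}q_s\,ds .$$

Thus $(b/t)'\in-K^\circ$. Since $b(\pi)=-q(\pi)\in K^\circ$, we have $b(t)\in K^\circ$ on $[\pi/2,\pi]$. In particular, $p(\pi/2)=-b(\pi/2)\in K^*$. Therefore

$$\Phi\big(\mathbb R^d\times(K\cap K^*)\big)\subseteq K^*\times K. \tag{3.4}$$

*Step 3: the norm.* By Lemma 2.2, $\partial_s\|P_Kq_s\|^2=-2\langle P_Kq_s,p_s\rangle$. Along the solutions of Step 2,

$$\frac t2\big(\|p\|^2+\|q\|^2\big)'=\|q\|^2-2\int_0^t\langle P_Kq_s,p_s\rangle\,ds
=\|q\|^2+\|P_Kb\|^2-\|P_Kq\|^2=0,$$

because $q\in K$ and $b\in K^\circ$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2d}$, and take $h=\varphi\,\mathbf 1_{K^*\times K}$. By (3.4) and Step 3, $h\circ\Phi=\varphi$ on $\mathbb R^d\times(K\cap K^*)$. Now (3.3) gives (3.1). ∎

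**Corollary 3.2.** *Every self-dual cone $K\subseteq\mathbb R^d$ satisfies $\gamma(K)\ge2^{-d}$, with equality for the orthant. If $T$ is acute and contains a positive multiple of the unit vector $u$, then*

$$\sqrt{2\pi}\ \mathbb E\big[\langle g,u\rangle\,\mathbf 1_{T^*}(g)\big]\ \ge\ 2^{1-d}. \tag{3.5}$$

*Proof.* A self-dual cone has nonempty interior, since otherwise it would contain two opposite nonzero vectors orthogonal to it. So we may divide (3.1) by $\gamma(K)$.

Extend $T$ to a maximal acute set $K$. For $v\in K^*$ the set $K\cup\{v\}$ is acute, so $K=K^*$. Hence $T^*\supseteq K$ and $\gamma(T^*)\ge2^{-d}$. Moreover,

$$T^*+[0,\infty)u\subseteq T^*\subseteq\{y:\langle y,u\rangle\ge0\}.$$

Thus a line parallel to $u$ either misses $T^*$ or meets it in a half-line $\langle y,u\rangle\ge a$ with $a\ge0$. The Gaussian mean on such a half-line is at least $\sqrt{2/\pi}$. Fubini's theorem yields (3.5). ∎

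Self-dual cones correspond to spherical convex bodies of constant width $\pi/2$ [14]. Corollary 3.2 therefore gives the least volume of such a body in every dimension. On the two-dimensional sphere, this is a case of the Blaschke–Lebesgue theorem of Leichtweiss [15].

**Theorem 3.3.** *There is an absolute constant $C$ such that the following statements hold for every $d\ge1$.*

1. *Every moving point sequence in $\mathbb R^d$, and every continuous self-contracted curve in $\mathbb R^d$ defined on a compact interval, satisfies $\ell\le2^{d-1}w$. In both classes the constant $2^{d-1}$ is the best possible.*
2. *Every self-contracted sequence or curve in $\mathbb R^d$, continuous or not, has length at most $C2^d$ times its diameter.*
3. *We have $\Lambda_{d+1}\ge2\Lambda_d$ and $2^{d-1}\le\Lambda_d\le C2^{d+1}$. Consequently, $\Lambda_d/2^d$ converges to a finite positive limit.*

We split the proof into five lemmas. The first two give the upper bounds, and the last three construct long sequences.

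**Lemma 3.4.** *A moving point sequence in $\mathbb R^d$ satisfies $\ell\le2^{d-1}w$. A self-contracted sequence in $\mathbb R^d$ satisfies $\ell\le7\cdot2^{d-1}w$.*

*Proof.* Put $\lambda=1$ in the first case and $\lambda=1/7$ in the second. Let $A=\{x_1,\dots,x_N\}$ and $\Delta=x_1-x_0$. It suffices to prove

$$w(A\cup\{x_0\})-w(A)\ge\lambda\,2^{1-d}\|\Delta\|, \tag{3.6}$$

since we can apply this to every tail and sum. We may assume that $x_0=0$ and $\Delta\ne0$.

We claim that $T_t=A-t\Delta$ is acute for $0\le t\le\lambda$. For $1\le i\le j$,

$$2\langle x_i-t\Delta,x_j-t\Delta\rangle=\|x_i-t\Delta\|^2+\|x_j-t\Delta\|^2-\|x_j-x_i\|^2, \tag{3.7}$$

and $\|x_j-x_i\|\le\|x_j-\Delta\|\le\|x_j\|$. For a moving point sequence, $\|x_j-\Delta\|\le\|x_j-t\Delta\|$, so (3.7) is nonnegative. In the general case,

$$\|x_j-t\Delta\|^2=(1-t)\|x_j\|^2+t\|x_j-\Delta\|^2-t(1-t)\|\Delta\|^2\ge\|x_j-x_i\|^2-t(1-t)\|\Delta\|^2 .$$

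Also $\|x_i\|\ge\|\Delta\|/2$, because $\|x_i-\Delta\|\le\|x_i\|$. For $t\le1/7$, the expression (3.7) is therefore at least $\big((\tfrac12-t)^2-t(1-t)\big)\|\Delta\|^2\ge0$. This proves the claim.

Define

$$\psi(t)=\sqrt{2\pi}\ \mathbb E\Big(\min_{x\in A}\langle g,x\rangle-t\langle g,\Delta\rangle\Big)_+\ \ge0 .$$

By the symmetry of $g$, the left side of (3.6) equals $\psi(0)$. Since $(1-t)\Delta\in T_t$, inequality (3.5) gives

$$\psi(0)-\psi(\lambda)=\int_0^\lambda\sqrt{2\pi}\ \mathbb E\big[\langle g,\Delta\rangle\mathbf 1_{T_t^*}(g)\big]\,dt\ge\lambda\,2^{1-d}\|\Delta\| .\qquad∎$$

A direct comparison of $w$ with the diameter would lose a factor $\sqrt d$. To avoid this, we show that directions in which the remaining points are well spread can be removed from the dimension count.

**Lemma 3.5.** *There is an absolute constant $C$ such that every self-contracted sequence of diameter $1$ in $\mathbb R^d$ has length at most $C2^d$.*

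*Proof.* Put $\delta_k=2^{-k/2}$ and $D_n=\operatorname{conv}\{x_n,\dots,x_N\}$. Let $k(n)$ be the largest $k\in\{0,\dots,d\}$ such that $D_n$ contains a $k$-dimensional ball of radius $\delta_k$. The function $k(n)$ is nonincreasing, so its level sets are intervals. The steps joining different intervals have total length at most $d$. Fix an interval $[a,b]$ on which $k(n)=k$, and let $A=\{x_a,\dots,x_b\}$.

*Step 1: $w(A)\le c\sqrt{k+1}$, with $c$ absolute.* For $k<j\le d$, we find a subspace $E_j$ of dimension at most $j-1$ such that

$$\operatorname{dist}(x-x_a,E_j)\le2(j+1)\delta_j\qquad(x\in A). \tag{3.8}$$

This is clear if the affine hull of $A$ has dimension less than $j$. Otherwise, choose a $j$-simplex of largest volume with vertices in $A$. Let $h$ be its smallest altitude, taken over the facet $F$. By maximality, every point of $A$ is within $h$ of the affine hull of $F$. The reciprocal of the inradius of a simplex is the sum of the reciprocals of its altitudes, so the inradius is at least $h/(j+1)$. It is less than $\delta_j$, because $j>k(a)$. Hence (3.8) holds for the direction space $E_j$ of $F$.

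Set $E_{d+1}=\mathbb R^d$, and let $Q_j$ be the orthogonal projection onto $E_{k+1}+\dots+E_j$. Then

$$I=Q_{k+1}+\sum_{j=k+1}^d(Q_{j+1}-Q_j).$$

The first projection has rank at most $k$. The projection $Q_{j+1}-Q_j$ has rank at most $j$, and it maps $A-x_a$ into the ball of radius $2(j+1)\delta_j$. By Lemma 2.3,

$$w(A)\le\sqrt{2\pi}\Big(\sqrt k+2\sum_{j\ge1}(j+1)\sqrt j\,2^{-j/2}\Big)\le c\sqrt{k+1}.$$

*Step 2: reduction of the dimension.* Suppose that $k\ge1$. The set $D_b$ contains a ball of radius $\delta_k$ with center $o$, parallel to a $k$-dimensional subspace $E$. For $a\le n<b$, the function $z\mapsto\|x_n-z\|^2-\|x_{n+1}-z\|^2$ is affine and nonnegative on $D_b$. Minimizing it over this ball gives

$$2\delta_k\|P_E\Delta_n\|\le\|x_n-o\|^2-\|x_{n+1}-o\|^2 .$$

Hence $\sigma_n=\sum_{a\le i<n}\|P_E\Delta_i\|$ satisfies $\sigma_b\le1/(2\delta_k)$. Define

$$\tilde x_n=(\sigma_n,P_{E^\perp}x_n)\in\mathbb R\times E^\perp\qquad(a\le n\le b).$$

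This sequence lies in dimension $d-k+1$ and has the same step lengths as $(x_a,\dots,x_b)$. For $a\le n<m\le b$,

$$(\sigma_{n+1}-\sigma_n)(\sigma_m-\sigma_{n+1})\ge\langle P_E\Delta_n,P_E(x_m-x_{n+1})\rangle,$$

so $\tilde x$ is self-contracted by Lemma 2.4(1). By Lemma 2.3, $w(\tilde x)\le\sigma_b+w(A)$. Lemma 3.4 now yields

$$\ell(x_a,\dots,x_b)\le7\cdot2^{d-k}\big(2^{k/2-1}+c\sqrt{k+1}\big).$$

For $k=0$, the same bound follows directly from Lemma 3.4 and Step 1. Summing over $k$ and adding $d\le2^d$ completes the proof. ∎

We turn to the lower bound. Let $v\ne0$, let $S$ be a finite set of nonzero vectors and let $\varepsilon>0$. An *$(S,\varepsilon)$-chain from $p$ to $p+v$* is a moving point sequence with these endpoints such that:

- each step is a positive multiple of an element of $S$;
- each point has the form $p+tv+e$, with $0\le t\le1$ and $\|e\|\le\varepsilon\min\{t,1-t\}\|v\|$.

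**Lemma 3.6.** *Let $p_0,\dots,p_N$ have steps $v_n=p_{n+1}-p_n$. Let $S_0,\dots,S_{N-1}$ be nonempty finite sets such that*

$$\langle u,v_n\rangle>0,\qquad\langle u,p_m-p_{n+1}\rangle>0\qquad(u\in S_n,\ m>n+1).$$

*If $\varepsilon$ is small enough, then replacing each step $v_n$ by any $(S_n,\varepsilon)$-chain from $p_n$ to $p_{n+1}$ produces a moving point sequence.*

*Proof.* The required inequalities hold within each chain. Let a step in direction $u\in S_n$ end at $x=p_n+tv_n+e$. Let $y=p_m+t'v_m+e'$ belong to a later chain. Then

$$y-x=\big[(1-t)v_n-e\big]+(1-t')(p_m-p_{n+1})+\big[t'(p_{m+1}-p_{n+1})+e'\big].$$

Consequently,

$$\langle u,y-x\rangle\ge(1-t)\big(\langle u,v_n\rangle-\varepsilon\|u\|\|v_n\|\big)+t'\big(\langle u,p_{m+1}-p_{n+1}\rangle-\varepsilon\|u\|\|v_m\|\big).$$

There are finitely many triples $(u,n,m)$, so both terms are nonnegative for small $\varepsilon$. ∎

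**Lemma 3.7.** *For every $\kappa<2$ there is a finite set $S\subseteq(0,\infty)\times\mathbb R$ such that, for every $\varepsilon>0$, some $(S,\varepsilon)$-chain from $(0,0)$ to $(1,0)$ has length at least $\kappa$.*

*Proof.* *Step 1: a tree of vectors.* Fix positive integers $n$ and $H$. Put $\eta=\pi/(2n+4)$ and $u(j)=(\cos j\eta,\sin j\eta)$. The nodes of the tree are integer walks $0=j_0,j_1,\dots,j_h$ with increments $\pm1$. A walk is a leaf as soon as its range $j_{\max}-j_{\min}$ equals $n$ or $h=H$. Otherwise its two extensions are its children.

To a node we attach the vector $v=(2\cos\eta)^{-h}u(j_h)$, and we use the same letter for the node. The root is $(1,0)$, all first coordinates are positive, and the children $v',v''$ of $v$ satisfy $v=v'+v''$. Let $S(v)$ be the set of vectors in the subtree rooted at $v$. Each of them makes an angle at most $(n+1)\eta<\pi/2$ with $v'$ and with $v''$. Thus

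$$\langle s,v'\rangle>0,\qquad\langle s,v''\rangle>0\qquad(s\in S(v)). \tag{3.9}$$

*Step 2: the leaves.* Let $L(v)$ be the sum of the norms of the leaves in the subtree rooted at $v$. Give each node the weight

$$\mu(v)=\big\langle v,\ u(j_{\max}+\tfrac12)+u(j_{\min}-\tfrac12)\big\rangle .$$

Since $\langle u(j),u(j+\frac12)\rangle=\langle u(j),u(j-\frac12)\rangle$, the weight of a child is unchanged if we compute it with the maximum and minimum of its parent. Hence $\mu(v)=\mu(v')+\mu(v'')$, and the weights of the leaves sum to $2\cos(\eta/2)$.

A leaf of range $n$ ends at its maximum or its minimum. For such a leaf,

$$\mu(v)=\|v\|\big(\cos(\eta/2)+\cos((n+\tfrac12)\eta)\big)\le(1+2\eta)\|v\| .$$

The total weight of the other leaves tends to $0$ as $H\to\infty$ with $n$ fixed. Indeed, first coordinates are additive under splitting and lie between $\cos(n\eta)\|v\|$ and $\|v\|$. Each child therefore inherits at least the fraction $\cos(n\eta)/2$ of the first coordinate of its parent. Any walk reaches range $n$ within $n$ consecutive upward moves. So the sum of the first coordinates of the unfinished walks decays geometrically with the depth, and $\mu(v)\le2\|v\|$.

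Taking $n$ large and then $H$ large, we obtain $L(\text{root})>\kappa$.

*Step 3: the chains.* We claim that for every node $v$ and every $\varepsilon\in(0,1)$ there is an $(S(v),\varepsilon)$-chain from $0$ to $v$ of length at least $(1-\varepsilon)L(v)$. For a leaf, take a single step.

Suppose that the claim holds for the children $v',v''$ of $v$. Put $\beta=\varepsilon/4$. Starting from $0$, take the step $\beta v$, then $M$ repetitions of the pair

$$\frac{1-2\beta}Mv',\qquad\frac{1-2\beta}Mv'',$$

and finally the step $\beta v$. Replace the middle steps by scaled translates of the chains for $v'$ and $v''$, with parameter $\varepsilon'\le\varepsilon/2$.

All points other than $0$ and $v$ lie within $O(1/M)$ of the segment $[\beta v,(1-\beta)v]$, uniformly in $\varepsilon'$. For large $M$, they have the form required of an $(S(v),\varepsilon)$-chain. Fix such an $M$. By (3.9) and Lemma 3.6, the result is a moving point sequence when $\varepsilon'$ is small. Its length is at least $(1-2\beta)(1-\varepsilon')L(v)\ge(1-\varepsilon)L(v)$.

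Applying the claim to the root, with a sufficiently small parameter, proves the lemma. ∎

**Lemma 3.8.** *Let $p$ be a nonconstant moving point sequence in $\mathbb R^d$ and let $\varepsilon>0$. There is a moving point sequence in $\mathbb R^{d+1}$ of length at least $2\ell(p)-\varepsilon$ whose endpoints and convex hull are within $\varepsilon$ of those of $p$.*

*Proof.* Delete the zero steps. The remaining points are distinct, by self-contractedness.

We first make the defining inequalities strict. Keep $p_0$ and replace the step $v_n$ by

$$v_n+\tau^{n+1}s_n,\qquad s_n=\sum_{m>n+1}(p_m-p_{n+1}),$$

where $\tau>0$ is small. The set $\{p_m-p_{n+1}:m>n+1\}$ is acute, by the claim in the proof of Lemma 3.4 with $t=0$. Hence $\langle s_n,p_m-p_{n+1}\rangle\ge\|p_m-p_{n+1}\|^2$. The later steps change by $O(\tau^{n+2})$. So for $m>n+1$, the new value of $\langle v_n,p_m-p_{n+1}\rangle$ is at least

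$$\tau^{n+1}\|p_m-p_{n+1}\|^2-O(\tau^{n+2})>0 .$$

We keep the same notation for the perturbed sequence.

Now replace its $n$th step by the image of a chain from Lemma 3.7 under the similarity

$$(t,s)\mapsto p_n+tv_n+s\|v_n\|e_{d+1}.$$

The image $S_n$ of $S$ under the linear part consists of vectors $tv_n+s'e_{d+1}$ with $t>0$. Thus Lemma 3.6 applies when the chains are thin enough. The length is multiplied by at least $\kappa$, and the new points are arbitrarily close to the polygon. Take $\kappa$ close to $2$ and $\tau$ small. ∎

**The proof of Theorem 3.3.** Statement (2) follows from Lemma 3.5 by scaling and by the definition of the length of a curve.

For (3), moving point sequences in $\mathbb R$ are monotone, so $\Lambda_1=1$. Lemma 3.8 gives $\Lambda_{d+1}\ge2\Lambda_d$. Statement (2) and Lemma 2.4(1) give $\Lambda_d\le C2^{d+1}$. Hence $\Lambda_d/2^d$ is nondecreasing and bounded.

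For sequences, the inequality in (1) is Lemma 3.4. A continuous self-contracted curve on a compact interval is rectifiable by (2), so let $\xi:[0,\ell]\to\mathbb R^d$ be its arc length parametrization. The function $W(t)=w(\xi([t,\ell]))$ is nonincreasing. For almost every $t$, both $W'(t)$ and the unit tangent $u=\xi'(t)$ exist. For $t\le s\le s'$, self-contractedness gives

$$2\langle\xi(s)-\xi(t),\xi(s')-\xi(t)\rangle\ge\|\xi(s)-\xi(t)\|^2 .$$

Therefore $T=\{\xi(s)-\xi(t):s\ge t\}\cup\{u\}$ is acute. For $0<h<t$,

$$W(t-h)-W(t)\ge\sqrt{2\pi}\ \mathbb E\Big(\min_{s\ge t}\langle g,\xi(s)-\xi(t-h)\rangle\Big)_+
\ge\sqrt{2\pi}\ \mathbb E\big[\langle g,\xi(t)-\xi(t-h)\rangle\mathbf 1_{T^*}(g)\big].$$

Dividing by $h$ and using (3.5), we get $-W'(t)\ge2^{1-d}$. Since $W$ is monotone, $W(0)\ge2^{1-d}\ell$.

Finally, start from the sequence $(0,1)$ in $\mathbb R$ and apply Lemma 3.8 $d-1$ times. This gives moving point sequences in $\mathbb R^d$ with $w$ arbitrarily close to $1$ and length arbitrarily close to $2^{d-1}$. Their polygons are self-contracted by Lemma 2.4(2). So the constant in (1) is optimal in both classes. ∎

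We now return to the inclusion problem.

**Theorem 3.9.** *Let $U$ be $\alpha$-inverse strongly monotone and $V$ maximally monotone on $\mathbb R^d$, with $Z=(U+V)^{-1}(0)\ne\emptyset$. Assume that*

$$0\le\theta_n\le\theta<\infty,\qquad0\le\alpha_n\le a<1,\qquad0<r\le r_n<2\alpha .$$

*Given $x_0,x_1\in C_1=\mathbb R^d$, define $y_n,z_n,H_n$ as in (1.2), and let*

$$C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=P_{C_{n+1}}x_n\qquad(n\ge1). \tag{3.10}$$

*Then $x_n$ converges to a point of $Z$, and*

$$\sum_{n\ge1}\|x_{n+1}-x_n\|\le\Lambda_d\operatorname{dist}(x_1,Z), \tag{3.11}$$

$$\sum_{n\ge1}\|x_n-\Gamma_{r_n}x_n\|\le\frac2{1-a}\Big((1+\theta)\Lambda_d\operatorname{dist}(x_1,Z)+\theta\|x_1-x_0\|\Big). \tag{3.12}$$

*In particular, $\min_{k\le n}\|x_k-\Gamma_{r_k}x_k\|=o(1/n)$. If $\theta_n=0$ for all $n$, then for every admissible choice of $\{\alpha_n\}$ and $\{r_n\}$ the constant $\Lambda_d$ in (3.11) cannot be decreased.*

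*Proof.* Lemma 2.1 and the convexity of $\|\cdot\|^2$ give $Z\subseteq H_n$. The inequality defining $H_n$ is affine in $z$, so the sets $C_n$ are nonempty, closed, convex and nested. By Lemma 2.4(3), $(x_1,\dots,x_N,P_Zx_1)$ is a moving point sequence for every $N$. This proves (3.11).

Put $\rho_n=\|x_{n+1}-x_n\|$. Since $x_{n+1}\in H_n$, we have $\|z_n-x_{n+1}\|\le\rho_n+\theta\rho_{n-1}$. Therefore

$$(1-\alpha_n)\|x_n-\Gamma_{r_n}x_n\|\le\|z_n-x_n\|+\|y_n-x_n\|\le2\rho_n+2\theta\rho_{n-1}.$$

Summation gives (3.12), and summability gives the $o(1/n)$ estimate. By (3.11), $x_n$ converges to some $z^*$. By (3.12) and Lemma 2.1, $\|x_n-\Gamma_rx_n\|\to0$, so $z^*\in Z$. The last assertion is proved in Example 4.1. ∎

## 4. Worst-case examples

The following examples show that $\Lambda_d$ is the exact worst-case constant for three procedures.

**Example 4.1** (Algorithm (3.10) without inertia). Take any moving point sequence of length $L$ whose endpoints are at distance $1$. By Lemma 2.4(2), we can subdivide it into a moving point sequence $p_0,\dots,p_N$ with $h_k=\|p_k-p_{k-1}\|\le h$. Let $D_k=\operatorname{conv}\{p_k,\dots,p_N\}$. For $0<\varepsilon\le1/2$, define

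$$f(x)=\frac12\sum_{k=1}^N\varepsilon^k\operatorname{dist}(x,D_k)^2,\qquad U=0,\qquad V=\nabla f .$$

The function $f$ is convex, has a Lipschitz gradient and has the unique minimizer $p_N$. Moreover,

$$f(p_k)\le\varepsilon^{k+1},\qquad\|\nabla f(x)\|\le2\varepsilon\|x-p_N\| .$$

Run (3.10) with $\theta_n=0$ and $x_0=x_1=p_0$, and put $v_n=\Gamma_{r_n}x_n$. Then $\|v_n-p_N\|\le\|x_n-p_N\|\le1$, so

$$\|x_n-v_n\|=r_n\|\nabla f(v_n)\|\le4\alpha\varepsilon .$$

If $f(z)\le f(v_n)$, then $\langle x_n-v_n,z-v_n\rangle\le0$. Hence $\|v_n-z\|\le\|x_n-z\|$, and so $z\in H_n$.

Set $n_0=1$. For $1\le k\le N$, let $n_k$ be the first index with $f(v_{n_k})\le\varepsilon^{k+1}$. These indices exist because $x_n\to p_N$, and they are nondecreasing in $k$. With $\eta=\sqrt{2\varepsilon}+4\alpha\varepsilon$, we have

$$\operatorname{dist}(x_{n_k},D_k)\le\eta .$$

For $n<n_k$ we have $f(p_k)<f(v_n)$, so $p_k\in H_n$. Thus $\|x_n-p_k\|$ is nonincreasing up to the index $n_k$. Also, $D_{k-1}$ lies in the half-space $\{z:\langle p_k-p_{k-1},z-p_{k-1}\rangle\ge0\}$. It follows that

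$$\|x_{n_k}-p_k\|^2\le\|x_{n_{k-1}}-p_k\|^2\le\|x_{n_{k-1}}-p_{k-1}\|^2+h_k^2+2h_k\eta .$$

By induction, $\|x_{n_k}-p_k\|^2\le L(h+2\eta)$ for every $k$.

When $h$ and $\varepsilon$ are small, the iterates pass, in order, arbitrarily close to the finitely many points of the original sequence. Their total length is therefore at least $L-o(1)$, while $\operatorname{dist}(x_1,Z)=1$. Since $L$ can be arbitrarily close to $\Lambda_d$, the constant in (3.11) is optimal.

**Example 4.2** (Convex gradient flows). Let $f$ be convex with a Lipschitz gradient, and let $z$ be a minimizer. The proximal iterates $x_{n+1}=(I+r\nabla f)^{-1}x_n$ have nonincreasing values and satisfy

$$\langle x_{n+1}-x_n,y-x_{n+1}\rangle\ge0\quad\text{whenever }f(y)\le f(x_{n+1}).$$

So $(x_0,\dots,x_N,z)$ is a moving point sequence. As $r\to0$, these implicit Euler polygons converge to the solution of $x'=-\nabla f(x)$ on bounded time intervals. Length is lower semicontinuous, and hence

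$$\int_0^\infty\|x'(t)\|\,dt\le\Lambda_d\operatorname{dist}(x(0),\operatorname{argmin}f).$$

To see that the constant is optimal, take $f$ from Example 4.1 and $x(0)=p_0$. Let $t_k$ be the first time at which $f(x(t))\le\varepsilon^{k+1}$. Before that time,

$$\frac12\frac{d}{dt}\|x(t)-p_k\|^2\le f(p_k)-f(x(t))\le0 .$$

The argument of Example 4.1 now applies with $x(t_k)$ in place of $x_{n_k}$.

**Example 4.3** (Chasing nested convex sets). Nonempty closed convex sets $C_1\supseteq\dots\supseteq C_N$ are revealed one at a time. A player starting at $x_0$ must enter each set and pays the distance traveled. The optimal offline cost is $\operatorname{dist}(x_0,C_N)$, and the greedy player chooses $x_{n+1}=P_{C_{n+1}}x_n$. By the two parts of Lemma 2.4(3), the competitive ratio of the greedy player is exactly $\Lambda_d$. It therefore has order $2^d$.

**Remark 4.4.** Theorem 3.9 concerns the nested scheme (3.10) in finite dimension. It makes no assertion about (1.2), which keeps only the latest half-space. Its upper bounds hold for every bounded nonnegative inertial sequence, but we have proved the optimality of (3.11) only for $\theta_n=0$.

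## 5. Conclusion

We proved that $\gamma(K)\gamma(K^*)\ge2^{-d}\gamma(K\cap K^*)$ for every closed convex cone in $\mathbb R^d$, so the orthant has the least solid angle among self-dual cones. This gives the best constant $2^{d-1}$ in the mean width inequality for continuous self-contracted curves. Combined with a dimension reduction, it shows that the supremum of the lengths of self-contracted curves of unit diameter has order $2^d$.

The constant $\Lambda_d$ bounds the total movement of the inertial forward-backward algorithm with moving point projection onto nested sets, relative to the initial distance from the solutions. It is exact for that algorithm without inertia, for convex gradient flows and for greedy chasing. We have not determined the value of $\lim\Lambda_d/2^d$.

## References

[1] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis 16 (1979) 964–979.

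[2] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, Journal of Mathematical Analysis and Applications 72 (1979) 383–390.

[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, Journal of Mathematical Analysis and Applications 341 (2008) 276–286.

[4] S.A. Khan, S. Suantai, W. Cholamjiak, Shrinking projection methods involving inertial forward–backward splitting methods for inclusion problems, RACSAM 113 (2019) 645–656.

[5] K. Ungchittrakool, S. Plubtieng, H. Tansee, P. Thammasiri, An inertial forward-backward algorithm with moving point projection method for solving monotone inclusion problems, Bangmod International Journal of Mathematical & Computational Science 12 (2026) 1–20.

[6] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geometriae Dedicata 38 (1991) 211–227.

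[7] A. Daniilidis, O. Ley, S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, Journal de Mathématiques Pures et Appliquées 94 (2010) 183–199.

[8] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, Journal of Geometric Analysis 25 (2015) 1211–1239.

[9] M. Longinetti, P. Manselli, A. Venturi, On steepest descent curves for quasi convex families in $\mathbb R^n$, Mathematische Nachrichten 288 (2015) 420–442.

[10] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, Journal of Machine Learning Research 22 (2021).

[11] C.J. Argue, S. Bubeck, M.B. Cohen, A. Gupta, Y.T. Lee, A nearly-linear bound for chasing nested convex bodies, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2019) 117–122.

[12] P. Richtárik, H. Li, A sharper theory of ball-proximal optimization: convergence and radius selection, arXiv:2609.35147 (2026).

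[13] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, 2017.

[14] H. Han, T. Nishimura, Self-dual Wulff shapes and spherical convex bodies of constant width $\pi/2$, Journal of the Mathematical Society of Japan 69 (2017) 1475–1484.

[15] K. Leichtweiss, Curves of constant width in the non-Euclidean geometry, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 75 (2005) 257–284.
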